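# Folding the Bin Repeatedly: Upper and Lower Bounds on the Number of Constraints in Strong Cutting Stock Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reflect formulation of Delorme and Iori models a cutting stock instance with $m$ item types and capacity $c$ on half of the capacity, with about $m+c/2$ constraints and $O(mc)$ variables. We study how far this reduction can be taken. Let $W$ be the largest item width. We first introduce *fold*, an exact formulation that has the Gilmore–Gomory continuous bound, $O(W\log(2W/m)\log(2c/W))$ constraints, and $O(m)$ times as many variables. For fixed widths, its size is thus logarithmic in the capacity instead of linear. We then prove a lower bound for linear programs that take the demands in their right-hand side, represent every proper pattern, and are at least as strong as the Gilmore–Gomory relaxation. If such programs have at most $W^\kappa$ variables, with $\kappa$ fixed, then they need $\Omega(W)$ constraints in the worst case, even with at most $W^{1/\kappa}$ item types. Within this class, and with polynomially many variables in $c$, the half in reflect can be replaced by any fixed positive fraction, but in the worst case not by a vanishing one.

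**Keywords:** bin packing, cutting stock, pseudo-polynomial, reflect, hypergraph flows, lower bounds.

## 1 Introduction

In the *bin packing problem* (BPP), items of given integer widths must be assigned to as few bins of capacity $c$ as possible. In the *cutting stock problem* (CSP), the same input is described by $m$ item types and their demands. Most exact methods for the two problems rely on the pattern-based model of Gilmore and Gomory (1961), which has a strong continuous relaxation and only $m$ constraints, but exponentially many variables.

*Pseudo-polynomial* formulations reach the same bound with fewer variables and more constraints. The one-cut model (Rao 1976, Dyckhoff 1981) and the arc-flow model (Valério de Carvalho 1999) have a constraint for each attainable partial filling of a bin. Their networks were reduced by Brandão and Pedroso (2016) and by Côté and Iori (2018). Delorme and Iori (2020) then proved that the fillings up to $c/2$ suffice. Their formulation, *reflect*, remains the reference flow model for the CSP (see de Lima et al. 2022 and Delorme and Martinovic 2025). Its size is still linear in $c$, even when the largest item width $W$ is small.

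For the unbounded knapsack problem, which is the pricing problem of the pattern-based model, algorithms that depend on $W$ rather than on $c$ are known. Axiotis and Tzamos (2019) and Jansen and Rohwedder (2023) repeatedly halve the capacity, with running time nearly quadratic in $W$. Chan and He (2022) obtained time $O(mW\log^2W)$. Dynamic programs of this kind translate into flow models on hypergraphs (Martin et al. 1990). However, the recursion of Chan and He adds many copies of one item at a time. It omits patterns made of many different items, which an optimal packing may need, and hence it does not give an exact CSP model.

Lower bounds for knapsack polytopes, such as that of Pokutta and Van Vyve (2013), count all the inequalities of a linear program, including the non-negativity conditions. They say nothing about the number of remaining constraints once a model may have many more variables than arc-flow.

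In this paper, we study how many constraints a strong formulation needs. Our contributions are as follows:

- We introduce *fold*, an exact CSP formulation that is equivalent to the Gilmore–Gomory model. It has $O(W\log(2W/m)\log(2c/W))$ constraints and $O(mW\log(2W/m)\log(2c/W))$ variables. It never has more than $m+c/2$ constraints or $O(mc)$ variables. Compared with the model that follows from the halving algorithms, it saves a factor $W/m$ in the variables, up to a logarithm.
- We observe that, for every fixed $r$ and with no assumption on the widths, $m+c/r$ constraints suffice if polynomially many variables in $c$ are allowed.
- We prove that, for fixed $\kappa$, a *strong model* (Definition 1) with at most $W^\kappa$ variables needs $\Omega(W)$ constraints in the worst case, even when $m\le W^{1/\kappa}$. This holds for all large $W$ and all $c>W$ with $c\bmod W\ge W/2$. The model need not be a flow model, and no complexity assumption is used.

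Section 2 fixes the notation and recalls the known formulations. Section 3 presents fold, Section 4 the lower bound, and Section 5 some open questions. The proofs are collected in an appendix.

## 2 The CSP and its known formulations

### 2.1 Problem description and notation

A CSP instance has an integer capacity $c$ and $m$ item types, with distinct integer widths $0<w_j<c$ and positive integer demands $d_j$. A BPP instance becomes a CSP instance by grouping equal items, so we only discuss the CSP. We set $W=\max_j w_j$, so that $m\le W<c$. We write $[K]=\{1,\dots,K\}$ and $\mathbb N=\{0,1,\dots\}$, and take logarithms in base 2.

Following Delorme and Iori (2020), two formulations are *equivalent* if their continuous relaxations have the same value on every instance. A formulation *models the CSP* if packings and integer solutions can be converted into each other without increasing the number of bins. Non-negativity and integrality conditions are never counted as constraints.

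### 2.2 Pattern-based formulations

A *pattern* is a vector in $\mathcal P=\{a\in\mathbb N^m: w\cdot a\le c\}$. It is *proper* if $a\le d$. The Gilmore–Gomory formulation is

$$
(F_{GG})\qquad \min\Big\{\sum_{a\in\mathcal P}\xi_a:\ \sum_{a\in\mathcal P}\xi_a\,a\ge d,\ \ \xi_a\in\mathbb N\Big\}. \tag{1}
$$

We denote by $z_{GG}(b)$ the value of its continuous relaxation when $d$ is replaced by $b\in\mathbb N^m$. Keeping only the proper patterns gives the *proper relaxation*.

### 2.3 Pseudo-polynomial formulations

Arc-flow represents a bin by a path from $0$ to $c$. Reflect represents it by two paths that stay in $[0,c/2]$, joined by the item that crosses the middle of the bin. We use a more general description, which is a special case of the framework of Martin et al. (1990).

A *width hypergraph* has a vertex set $V\subseteq[c-1]$, a sink $c$, and an arc set $\mathcal A$. Each arc $e$ has a head $h(e)\in V\cup\{c\}$, an item vector $a^e\in\mathbb N^m$, and a possibly empty multiset of tails in $V$, all smaller than $h(e)$. Writing $t_{ve}$ for the multiplicity of $v$ among the tails of $e$, we require

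$$
w\cdot a^e+\sum_{v\in V}t_{ve}\,v\le h(e). \tag{2}
$$

The associated formulation is

$$
\min\ z=\sum_{e:\,h(e)=c}\xi_e \tag{3}
$$

$$
\text{s.t.}\quad \sum_{e:\,h(e)=v}\xi_e=\sum_{e\in\mathcal A}t_{ve}\,\xi_e\qquad v\in V \tag{4}
$$

$$
\sum_{e\in\mathcal A}a^e_j\,\xi_e\ge d_j\qquad j=1,\dots,m \tag{5}
$$

$$
\xi_e\in\mathbb N\qquad e\in\mathcal A. \tag{6}
$$

A unit of flow reaching $v$ stands for a bundle of items of total width at most $v$. Objective (3) counts the bins, constraints (4) require each bundle to be used exactly once, and constraints (5) impose the demands.

Recursively, a vector is *generated at* $v$ if it is the sum of $a^e$, for an arc $e$ with head $v$, and of one vector generated at each tail of $e$ (counted with multiplicity).

**Lemma 1** *If every pattern is generated at $c$, then (3)–(6) models the CSP and is equivalent to $F_{GG}$.*

Proof. See Appendix A. □

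## 3 Fold, an improved reflect formulation

Fold starts as reflect does, by cutting a bin into two halves. It then splits each half into two parts of almost equal width, and so on. Only the vertices close to $c/2,c/4,c/8,\dots$ are needed.

An arbitrary balanced split leaves a difference of up to $W$ between the two parts, which costs order $W$ arcs per vertex. We avoid this cost by setting a few items aside. Choose a *tolerance* $\Delta\in\{0,\dots,W\}$, and let $k$ be the smallest positive integer such that

$$
(2^k-1)(\Delta+1)>kW. \tag{7}
$$

**Lemma 2** *Any finite multiset of integers from $[W]$ can be partitioned into two parts whose sums differ by at most $\Delta$ and a remainder of at most $k-1$ elements.*

Proof. See Appendix B. □

The proof uses the pigeonhole principle on subset sums, as in Eisenbrand and Shmonin (2006) and Chan and He (2022). Those works exchange one subset for another, which changes the pattern. We keep both subsets and send them to different parts, so no pattern is lost.

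Let $t$ be the smallest positive integer with $c/2^t\le(2k-1)W$. The vertex set of fold is

$$
V=\Big\{v\in\mathbb Z:\ 1\le v\le \frac c2,\ \ \frac{c}{2^i}-(2k-1)W\le v\le\frac{c}{2^i}+\Delta\ \text{ for some } i\in[t]\Big\}. \tag{8}
$$

Unused space is represented by *loss units*. They form a dummy type $j=0$ of width $w_0=1$ and contribute nothing to the item vectors. There are three kinds of arcs, and a tail equal to $0$ is always omitted:

- *Standard arcs* have tail $u\in V\cup\{0\}$ and head $u+w_j\in V$, and carry one item of type $j\in\{0,\dots,m\}$.
- *Folding arcs* have tails $u,v\in V$ with $u\le v\le u+\Delta$ and head $u+v\in V$, and carry no item.
- *Reflected arcs* have tails $u,v\in V\cup\{0\}$ with $u\le v$ and head $c$, and carry one item of a type $j\in\{0,\dots,m\}$ such that $u+v+w_j=c$.

We denote by $F_{FO}(\Delta)$ the model (3)–(6) on this hypergraph.

**Example 1** *An instance with $w=(3,2)$, $d=(20,20)$, and $c=100$.*

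With $\Delta=3$ we get $k=1$ and $V=\{1,\dots,15\}\cup\{22,\dots,28\}\cup\{47,\dots,50\}$. The single bin of the optimal packing uses the reflected arc $48+49+3=100$. Below it come the folding arcs $24+24=48$, $24+25=49$, $12+12=24$ (three times), and $12+13=25$. Standard arcs build the remaining eight bundles.

**Theorem 1** *For every instance and every $\Delta\in\{0,\dots,W\}$, $F_{FO}(\Delta)$ models the CSP and is equivalent to $F_{GG}$. It has $m+|V|$ constraints and at most $(2m+\Delta+3)|V|$ variables, where*

$$
|V|\le\min\big\{c/2,\ (2kW+1)\lceil\log(c/W)\rceil\big\}.
$$

*In particular:*

*(i) $F_{FO}(W)$ has $O(W\log(2c/W))$ constraints and $O(W^2\log(2c/W))$ variables;*

*(ii) $F_{FO}(m)$ has $O(W\log(2W/m)\log(2c/W))$ constraints and $O(mW\log(2W/m)\log(2c/W))$ variables.*

Proof. See Appendix B. □

Case (i) is essentially the recursion of Axiotis and Tzamos (2019) and Jansen and Rohwedder (2023), read as a flow model. Case (ii) is the one that needs Lemma 2.

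**Example 2** *An instance with $m=100$, $w=(901,\dots,1000)$, all $d_j=1000$, and $c=10^6$.*

Every integer between $9010$ and $c/2$ is an attainable filling, so reflect has more than $490\,000$ vertices. By (8), $F_{FO}(100)$ has at most $77\,707$ vertices and $F_{FO}(1000)$ at most $20\,010$.

We note that reflect is normally used with demand-dependent arc reductions, which can raise its continuous bound above that of $F_{GG}$. Theorem 1 does not include such reductions.

### 3.1 Instances with wide items

When $W$ is comparable with $c$, fold may keep all the vertices up to $c/2$. A smaller fraction of the capacity is then still enough, at the price of more variables.

**Proposition 1** *For every integer $r\ge2$, there is a formulation that models the CSP, is equivalent to $F_{GG}$, and has at most $m+c/r$ constraints and $(m+1)c/r+(c+1)^{2r}$ variables.*

Proof. See Appendix C. □

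## 4 A lower bound on the number of constraints

We now ask whether a different idea could remove many more constraints. Some restriction on the models is necessary, because a linear program built for one demand vector could simply store its optimal value. We let the coefficients depend on the instance in any way, but require the model to remain valid when its right-hand side changes.

**Definition 1** *A* strong model *of an instance is a linear program*

$$
z(b)=\min\{g\cdot x:\ Ax\ge Bb,\ x\ge0\}, \tag{9}
$$

*with rational $g$, $A$, $B$, in which some rows may be equations, such that:*

*(S1) $z(b)\ge z_{GG}(b)$ for all $b\in\mathbb N^m$, with $z(b)=+\infty$ if (9) is infeasible;*

*(S2) $z(a)\le1$ for every proper pattern $a$.*

*Its constraints are the rows of $A$.*

The continuous relaxations of $F_{GG}$, one-cut, arc-flow, reflect, and fold are strong models, and so is the proper relaxation. This remains true after any deletion of arcs that preserves the proper patterns.

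**Theorem 2** *For every positive integer $\kappa$ there are $\gamma>0$ and $W_0$ with the following property. Let $W\ge W_0$ and $c>W$ be integers with $c\bmod W\ge W/2$. Then there is an instance with capacity $c$, largest width $W$, and at most $W^{1/\kappa}$ item types, for which every strong model with at most $W^\kappa$ variables has at least $\gamma W$ constraints.*

Proof. See Appendix D. □

A limit on the number of variables is needed, because $F_{GG}$ has only $m$ constraints. Some condition on $c$ is needed too. If every integer in $[W]$ divides $c$, then $z_{GG}(b)=w\cdot b/c$, and one constraint suffices.

For $c\le2^W$, the model $F_{FO}(W)$ has $O(W^3)$ variables. In this range, and for the capacities covered by Theorem 2, its number of constraints is therefore worst-case optimal within a factor $O(\log(2c/W))$ among strong models with polynomially many variables in $W$.

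Applying Theorem 2 with $W=\lfloor 2c/3\rfloor$ and exponent $2\kappa$ gives the counterpart of Proposition 1.

**Corollary 1** *For every positive integer $\kappa$ there is $\gamma>0$ such that the following holds for all large $c$. For some instance with capacity $c$ and at most $c^{1/\kappa}$ item types, every strong model with at most $c^\kappa$ variables has at least $\gamma c$ constraints.*

Intuitively, the proof runs as follows. Each valid inequality for the patterns has a certificate in the model, namely a vector of reduced costs. If the model has few constraints, all these vectors lie in a subspace of small dimension. If it has few variables, typical patterns share each of their variables with many other patterns, and this forces many reduced costs to vanish. We construct a family of inequalities for which the forced zeros are incompatible with a small dimension.

## 5 Conclusions and future research

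We showed that the reflection of a bin can be iterated with $O(m)$ variables per vertex, while preserving every pattern and the Gilmore–Gomory bound. The resulting formulation depends only logarithmically on the capacity. We also showed that strong models with polynomially many variables in $W$ need $\Omega(W)$ constraints in the worst case.

We do not know whether the remaining logarithmic gap can be closed, nor whether the proper relaxation admits a model as small as fold. Our results are theoretical, and the constant $\gamma$ given by our proof is very small. A computational comparison of fold and reflect on instances with large capacity and small items is a natural next step.

# Appendix

## Appendix A Proof of Lemma 1

Let $a$ be a pattern. Counting how often each arc occurs in a generation of $a$ at $c$ gives an integer vector that satisfies (4), has $z=1$, and produces exactly the items of $a$. Combining these vectors with the coefficients of an integer or fractional solution of (1) gives a solution of the same kind and value.

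Conversely, let $\xi$ be an integer solution of (3)–(6). Scan $V\cup\{c\}$ in increasing order. For each unit of flow on an arc $e$ with head $v$, form a bundle at $v$ from the items of $e$ and one unused bundle from each tail. By (4), the required bundles exist and all bundles formed in $V$ are eventually used. By (2), a bundle at $v$ has width at most $v$. Hence the $z$ bundles at $c$ are feasible bins, and by (5) they cover the demand.

Finally, let $\xi$ be a fractional solution, and let $\pi\ge0$ be an optimal dual solution of the relaxation of (1). Set $u(v)=\max\{\pi\cdot a: a\in\mathbb N^m,\ w\cdot a\le v\}$, so that $u(c)\le1$. By (2),

$$
u(h(e))-\sum_{v\in V}t_{ve}\,u(v)\ge\pi\cdot a^e\qquad e\in\mathcal A.
$$

Multiply by $\xi_e$ and sum. By (4) and (5), we get $z\ge z\,u(c)\ge\pi\cdot d=z_{GG}(d)$. □

## Appendix B Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Start with two empty parts. While at least $k$ elements are unassigned, select $k$ of them. Their $2^k$ subset sums lie in $[0,kW]$, so by (7) two different subsets have sums differing by at most $\Delta$. After deleting their intersection, the two subsets are disjoint and not both empty. Add the heavier subset to the lighter part, and the other subset to the other part. The sums of the parts still differ by at most $\Delta$, and fewer elements are unassigned. □

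**Proof of Theorem 1.** We say that a multiset of items and loss units is generated at $v$ if its item vector is. For $i\in[t]$, let $I_i=[c/2^i-kW,\ c/2^i+\Delta]$. We show by downward induction on $i$ that every such multiset of total width $s\in I_i$, with $0<s\le c/2$, is generated at $s$.

For $i=t$, all of $1,\dots,s$ belong to $V$, and standard arcs suffice.

For $i<t$, apply Lemma 2, and let $s_1\le s_2$ be the widths of the two parts. Then

$$
s_1+s_2\ge s-(k-1)W\ge c/2^i-(2k-1)W>0,
$$

so all integers from $s_1+s_2$ to $s$ belong to $V$. Since $\Delta\le W$,

$$
s_1\ge\frac{s_1+s_2-\Delta}{2}\ge\frac{c}{2^{i+1}}-kW,\qquad s_2\le\frac{s+\Delta}{2}\le\frac{c}{2^{i+1}}+\Delta .
$$

By induction, each non-empty part is generated at its width. The union of the parts is then generated at $s_1+s_2$: by a folding arc if $s_1>0$, and trivially if $s_1=0$. Standard arcs add the remainder, which completes the induction.

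Now fill a pattern up to width $c$ with loss units, and lay out its elements in any order. Consider the first element that ends after $c/2$. The elements before it, and those after it, have total widths in $[c/2-W,\ c/2]\subseteq I_1$. Each of these two groups is empty or generated at its width, so a reflected arc generates the pattern at $c$. Thus Lemma 1 applies.

It remains to count. Each interval in (8) contains at most $2kW+1$ integers, and $t\le\lceil\log(c/W)\rceil$. A standard arc is determined by its head and $j$, and a folding arc by its head and $v-u$. A reflected arc is determined by $j$ and its larger tail, which is positive because $w_j<c$. This gives at most $(2m+\Delta+3)|V|$ arcs.

For $\Delta=W$ we have $k=1$. For $\Delta=m$, the integer $k'=\lceil2\log(W/m)\rceil+4$ satisfies $2^{k'/2}\ge k'$ and $2^{k'/2}\ge4W/m$. It therefore satisfies (7), and $k=O(\log(2W/m))$. □

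## Appendix C Proof of Proposition 1

Take $V=\{1,\dots,\lfloor c/r\rfloor\}$ with all standard arcs on it. Call *piece* a vertex of $V$ or an item type wider than $c/r$. For each multiset of at most $2r$ pieces with total width at most $c$, add an arc with head $c$ that has these vertices as tails and carries these items. Pieces have distinct widths in $[c]$, so there are at most $(c+1)^{2r}$ such arcs.

Given a pattern, put each item in its own group, and merge two groups as long as their total width is at most $c/r$. At the end, at most one group has width at most $c/(2r)$, so there are at most $2r$ groups. Each group is a single wide item or is generated at a vertex of $V$. The pattern is thus generated at $c$, and Lemma 1 applies. □

## Appendix D Proof of Theorem 2

Throughout this appendix, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\kappa$, and $W$ is large. We set

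$$
h=\kappa+1,\quad K=h^2(\kappa+2),\quad n=\Big\lfloor\frac{W}{2^{K+2}K}\Big\rfloor,\quad \mu=\lceil n^{1/h}\rceil,\quad M=\mu^{K-K/h},\quad \eta=\frac1{8K}.
$$

Note that $h\ge2$ and $K>2h$. For $x\in\mathbb R$ or $x\in\mathbb T=\mathbb R/\mathbb Z$, we denote by $\|x\|$ the distance from $x$ to the nearest integer.

Several tools are classical. Lemma 3 is the factorization argument of Yannakakis (1991), with an added bound on the rank of one factor. Valid inequalities defined on a torus go back to Gomory and Johnson (1972). Lemma 6 combines a second-moment estimate for random dilations, as in Alon and Peres (1992), with a refinement step similar to the one of Göös et al. (2016).

### D.1 The instance and its reduced costs

The instance depends on sets $Z_1,\dots,Z_K\subseteq[n]$ of size $\mu$ and on an integer $\sigma\in[Kn]$, which will be chosen in Lemma 7. Let

$$
\mathcal F=\Big\{q\in Z_1\times\dots\times Z_K:\ \sum_i q_i=\sigma\Big\}.
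$$

Write $c=k_0W+c_0$ with $W/2\le c_0<W$. Define $o_i=2^iKn$ for $i<K$, and $o_K=c_0-\sigma-\sum_{i<K}o_i$. We have $\sigma+\sum_{j<i}o_j<2^iKn$ for all $i\in[K]$, and $2^KKn\le c_0/2$. Hence $o_K>2^KKn$ and

$$
o_i>\sigma+\sum_{j<i}o_j\qquad i\in[K]. \tag{10}
$$

For each $i\in[K]$ and $\nu\in Z_i$, there is an item type $(i,\nu)$ of *class* $i$, with width $o_i+\nu$ and demand 1. These widths are distinct and smaller than $c_0$. There is also a *long* type, with width $W$ and demand $k_0$. Thus $m=K\mu+1\le W^{1/\kappa}$. Each $q\in\mathcal F$ gives a proper pattern $a^q$ of width exactly $c$, made of $k_0$ long items and the items $(i,q_i)$.

**Lemma 3** *Suppose that the instance has a strong model with $\rho$ constraints and $N$ variables. Then there are an integer $N'\le N+\rho+m+1$, vectors $x^q\in\mathbb R_+^{N'}$ for $q\in\mathcal F$, and a subspace $\mathcal L\subseteq\mathbb R^{N'}$ of dimension at most $\rho+m+2$, with the following property. If functions $f_i:Z_i\to\mathbb R$ satisfy $\sum_if_i(q_i)\le1$ on $\mathcal F$, then some non-negative $u\in\mathcal L$ satisfies*

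$$
u\cdot x^q=1-\sum_if_i(q_i)\qquad q\in\mathcal F.
$$

Proof. Add slack variables to (9). Let $\mathcal C$ be the rational cone of the non-negative vectors $(x,b,z)$ such that

$$
Ax=Bb,\quad g\cdot x=z,\quad w\cdot b=cz,\quad b_{\rm long}=k_0z,\quad \sum_{\nu\in Z_i}b_{i\nu}=z\quad(i\in[K]).
$$

Let $\mathcal L$ be spanned by the coefficient vectors of these equations and by the $m+1$ unit vectors of $b$ and $z$. The last $K+2$ equations involve only $b$ and $z$, so $\dim\mathcal L\le\rho+m+2$. Since $a^q$ has width $c$, (S1) and (S2) give $z(a^q)=1$. An optimal solution $x$ for $b=a^q$ thus yields a point $x^q=(x,a^q,1)\in\mathcal C$.

Take a rational point of $\mathcal C$, scaled so that $b$ is integer. By (S1), there is $\xi\ge0$ with $\sum_a\xi_a\le z$ and $\sum_a\xi_aa\ge b$. Since $w\cdot b=cz$, both relations are equalities, and every pattern used by $\xi$ has width $c$.

The used patterns have at most $k_0$ long items, and $k_0$ on average, so each has exactly $k_0$. Suppose that each also has exactly one item from every class above $i$. The remaining width is then at most $\sigma+\sum_{j\le i}o_j$, which is less than $2o_i$ by (10). Each used pattern has therefore at most one item of class $i$, and hence exactly one, because the average is one. By downward induction on $i$, all used patterns are of the form $a^q$ with $q\in\mathcal F$.

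It follows that the linear form $z-\sum_{i,\nu}f_i(\nu)b_{i\nu}$ is non-negative on the rational points of $\mathcal C$, and hence on $\mathcal C$. By Farkas' lemma, its coefficient vector is the sum of a non-negative vector $u$ and a linear combination of the equations. Then $u\in\mathcal L$, and evaluating at $x^q$ gives the statement. □

### D.2 Types of subsets

Choose a constant integer $R\ge1$ such that

$$
\cos^{2R}(\pi\eta)\le\beta:=\tfrac13(2R+1)^{-K}.
$$

Let $\Lambda=\{-R,\dots,R\}^K$, and let $\Lambda(y)=\{\lambda\in\Lambda:\lambda\cdot y=0\}$ for $y\in\mathbb Z^K$. An index $i$ is a *pivot* of $y$ if every set $J\ni i$ with $\sum_{j\in J}y_j=0$ has at least $h$ elements.

Consider the vectors $y\in\mathbb Z^K$ that have coordinate sum zero and a pivot, such as $(1,\dots,1,1-K)$. Let $Y$ contain one of them for each set $\Lambda(y)$ that occurs, and fix a pivot $i(y)$ for each $y\in Y$. The finite set $Y$ depends only on $\kappa$. A set $P\subseteq\mathcal F$ has *type* $y\in Y$ if $\Lambda(y)$ is exactly the set of $\lambda\in\Lambda$ for which $\lambda\cdot q$ is constant on $P$.

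**Lemma 4** *Every $P\subseteq\mathcal F$ with $|P|>M$ has a type.*

Proof. The lattice generated by the differences of points of $P$ is not covered by finitely many hyperplanes that do not contain it. It therefore contains a vector $y$ such that $\Lambda(y)$ is exactly the set of $\lambda\in\Lambda$ that are constant on $P$. The coordinates of $y$ sum to zero.

Suppose that $y$ has no pivot. Then $[K]$ is covered by sets $J$ with $|J|<h$ for which $\sum_{j\in J}q_j$ is constant on $P$. A minimal subcover has at least $K/h$ sets, and each of them contains an index that lies in no other. Select one such index per set. On $P$, the selected coordinates are determined by the others, so $|P|\le M$, a contradiction. □

### D.3 A family of valid inequalities

Everything in this subsection depends only on $\kappa$. Let $\mathcal I$ be the family of subsets of $[K]$ of size $h-1$. For $I\in\mathcal I$, let $v^I\in\mathbb Z^K$ be zero on $I$, equal to $h-K$ at one position outside $I$, and equal to 1 at the other $K-h$ positions. The only subsets of $[K]\setminus I$ on which $v^I$ sums to zero are the empty set and $[K]\setminus I$.

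A *label* is either the symbol $\circ$ or a pair $(y,X)$, with $y\in Y$ and $X\subseteq\mathcal I$ of odd size. Let $E$ be a real vector space with a basis made of vectors $\mathbf g_{y,I}$, for $y\in Y$ and $I\in\mathcal I$, and vectors $\mathbf e_{y,X}$, one for each label $(y,X)$. Define elements of $E^K$ by

$$
\delta_i^{y,X}=\sum_{I\in X}v_i^I\,\mathbf g_{y,I}\quad(X\subseteq\mathcal I),\qquad \zeta_i^{(y,X)}=\delta_i^{y,X}+y_i\,\mathbf e_{y,X}\quad(|X|\text{ odd}),\qquad \zeta_i^\circ=0.
$$

Each of them has coordinate sum zero. A sequence of labels $(\ell_1,\dots,\ell_K)$ is *balanced* if $\sum_i\zeta_i^{\ell_i}=0$. Position $i$ *scores* if $\ell_i=(y,X)$ with $i(y)=i$.

For each unbalanced sequence, choose a linear map $E\to\mathbb R$ that takes value $1/2$ at $\sum_i\zeta_i^{\ell_i}$, and list this map $K^2+1$ times. Let $\tau_1,\dots,\tau_T$ be the complete list.

Let $\Phi$ be the compact group of $T\times K$ matrices over $\mathbb T$ with zero row sums, with its uniform probability measure. We write $\varphi_i$ for column $i$ of $\varphi\in\Phi$, and $\tau(\delta)\in\Phi$ for the matrix $(\tau_t(\delta_i))$. The set

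$$
U=\{\varphi\in\Phi:\ \|\varphi_{ti}\|\le\eta\text{ for all }t,i\}
$$

has measure $\varepsilon>0$.

A vector $x\in\mathbb T^T$ *matches* label $\ell$ at position $i$ if $\|x_t-\tau_t(\zeta_i^\ell)\|\le2\eta$ for all but at most $K$ indices $t$. Set $f_i(x)=1$ if $x$ matches at position $i$ a label $(y,X)$ with $i(y)=i$. Otherwise, set $f_i(x)=0$ if $x$ matches some label at position $i$, and $f_i(x)=-K$ if it matches none. Finally, let

$$
s(\varphi)=1-\sum_if_i(\varphi_i).
$$

**Lemma 5** *We have $0\le s\le K^2+1$ on $\Phi$, and $s=1$ on $U$. If there is a label $(y,X)$ that is matched by $\varphi_i$ at position $i$ for every $i$, then $s(\varphi)=0$.*

Proof. We first show the following:

(∗) If a position scores with label $(y,X)$ in a balanced sequence, then at least $K-h+1$ positions carry labels of the form $(y,\cdot)$.

Let $J$ be the set of positions that carry exactly the label $(y,X)$. The coefficient of $\mathbf e_{y,X}$ gives $\sum_{j\in J}y_j=0$. Since $J$ contains the pivot $i(y)$, we get $|J|\ge h$. Choose $I\in X$, and let $J'$ be the set of positions outside $I$ that carry a label $(y,X')$ with $I\in X'$. Then $J'\supseteq J\setminus I\ne\emptyset$, and the coefficient of $\mathbf g_{y,I}$ gives $\sum_{j\in J'}v_j^I=0$. Hence $J'=[K]\setminus I$, which proves (∗).

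Two different scoring positions involve different vectors $y$, and $2(K-h+1)>K$. By (∗), at most one position scores in a balanced sequence.

Next, suppose that $\varphi\in\Phi$ and that each $\varphi_i$ matches a label $\ell_i$ at position $i$. Then the sequence $(\ell_i)$ is balanced. Otherwise, among the $K^2+1$ indices $t$ listed for it, one would be exceptional for no position. Summing row $t$ would give $\|1/2\|\le2K\eta=1/4$.

If some column matches no label, then $\sum_if_i(\varphi_i)<0$. Otherwise, choose a matched label for each column, scoring whenever $f_i(\varphi_i)=1$. The sequence is balanced, so $\sum_if_i(\varphi_i)\le1$. Thus $s\ge0$, and $s\le K^2+1$ is immediate. If all columns match $(y,X)$, then $\sum_if_i(\varphi_i)\ge1$, so $s(\varphi)=0$.

For $\varphi\in U$, all columns match $\circ$. If $f_i(\varphi_i)=1$ for some $i$, we would obtain a balanced sequence with one scoring position and $\circ$ elsewhere, contradicting (∗). Hence $s(\varphi)=1$. □

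### D.4 Large subsets of $\mathcal F$ reach prescribed targets

Let $\theta$ be uniform in $\mathbb T^T$. For $p\in S\subseteq\mathcal F$ and $y\in Y$, we call $\theta$ *good* for $(S,p,y)$ if, for every $X\subseteq\mathcal I$ of odd size, there is $q\in S$ such that

$$
\max_{i}\big\|\theta_t(q_i-p_i)-\tau_t(\mathbf e_{y,X})\,y_i\big\|\le\eta \tag{11}
$$

holds for all but at most $K$ indices $t$.

**Lemma 6** *For every $S\subseteq\mathcal F$, one can choose $y(S,p)\in Y$ for each $p\in S$ so that*

$$
\sum_{p\in S}\Pr\big[\theta\text{ is not good for }(S,p,y(S,p))\big]=O(M).
$$

Proof. Call $P\subseteq\mathcal F$ *$D$-spread* if, for each $\lambda\in\Lambda$ that is not constant on $P$, every value of $\lambda\cdot q$ is taken by at most $|P|/D$ points of $P$.

*Step 1: spread sets.* Let $P\subseteq S$ be $D$-spread and of type $y$, and let $p\in P$. We show that $\theta$ is not good for $(S,p,y)$ with probability $O(D^{-K-1})$.

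Fix $X$ and set $P_0=P$. For $t=1,\dots,T$, let $P_t'$ be the set of points of $P_{t-1}$ that satisfy (11) at index $t$. If $|P_t'|\ge\beta|P_{t-1}|$, set $P_t=P_t'$. Otherwise, set $P_t=P_{t-1}$ and call $t$ *bad*. All these sets have at least $\beta^T|P|$ points. If at most $K$ indices are bad, then any $q\in P_T$ has the required property.

Condition on $\theta_1,\dots,\theta_{t-1}$. For $\lambda\in\Lambda\setminus\Lambda(y)$, let $\omega_\lambda$ be the average of $\exp(2\pi\mathrm i\,\theta_t\lambda\cdot q)$ over $q\in P_{t-1}$. The expectation of $|\omega_\lambda|^2$ is the probability that two independent uniform points of $P_{t-1}$ have the same value of $\lambda\cdot q$. This is at most $1/(\beta^TD)$. By Markov's inequality and a union bound, all these $\lambda$ satisfy $|\omega_\lambda|\le\beta$, except with probability $O(1/D)$.

Suppose that they do, and consider

$$
\psi(x)=\prod_{i=1}^K\cos^{2R}(\pi x_i)=\sum_{\lambda\in\Lambda}\psi_\lambda\exp(2\pi\mathrm i\,\lambda\cdot x).
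$$

The coefficients are products of normalized binomial coefficients. They are non-negative and sum to 1, and the largest is $\psi_0\ge1/|\Lambda|=3\beta$. Average $\psi\big(\theta_t(q-p)-\tau_t(\mathbf e_{y,X})y\big)$ over $q\in P_{t-1}$. Each $\lambda\in\Lambda(y)$ contributes exactly $\psi_\lambda$, because $\lambda\cdot(q-p)=\lambda\cdot y=0$. The other terms have total absolute value at most $\beta$. The average is thus at least $2\beta$. The averaged quantity is at most 1 on $P_t'$ and at most $\beta$ elsewhere, so $|P_t'|\ge\beta|P_{t-1}|$.

Each index is therefore bad with conditional probability $O(1/D)$. A union bound over the sets of $K+1$ indices, and over $X$, completes Step 1.

*Step 2: most points lie in spread sets.* For $j\ge0$, let $O_j$ be the set of points of $S$ that lie in no $2^j$-spread subset of $S$ of size greater than $M$. We claim that $|O_j|\le M2^{jK}$.

Suppose not, and start from $O_j$. While the current set is not $2^j$-spread, replace it by a level set of a non-constant $\lambda\in\Lambda$ that holds more than a $2^{-j}$ fraction of its points. The affine dimension drops each time, so there are at most $K$ replacements. We end with a $2^j$-spread subset of $O_j$ of size greater than $M$, a contradiction.

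The sets $O_j$ increase with $j$, and $O_j=S$ when $2^j>|S|$. For $p\in O_0$, choose $y(S,p)$ arbitrarily. A point $p\in O_{j+1}\setminus O_j$ lies in a $2^j$-spread subset of $S$ of size greater than $M$. Let $y(S,p)$ be the type of that subset, which exists by Lemma 4. By Step 1, the sum in the statement is at most

$$
M+\sum_{j\ge0}M2^{(j+1)K}\,O\big(2^{-j(K+1)}\big)=O(M).\qquad\square
$$

### D.5 Nearly orthogonal test functions

For $y\in Y$, define a function on $\Phi$ by

$$
H_y=\sum_{X\subseteq\mathcal I}(-1)^{|X|}\,\mathbf 1_{U+\tau(\delta^{y,X})}. \tag{12}
$$

The characters of $\Phi$ are $\chi_\lambda(\varphi)=\exp(2\pi\mathrm i\sum_{t,i}\lambda_{ti}\varphi_{ti})$. Here $\lambda$ is an integer $T\times K$ matrix, taken modulo the matrices with constant rows. Since $\delta^{y,X}=\sum_{I\in X}\delta^{y,\{I\}}$, the Fourier coefficients of $H_y$ are

$$
\widehat H_y(\lambda)=\widehat{\mathbf 1}_U(\lambda)\prod_{I\in\mathcal I}\Big(1-\overline{\chi_\lambda\big(\tau(\delta^{y,\{I\}})\big)}\Big).
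$$

If every row of $\lambda$ is constant outside some $I\in\mathcal I$, then $\lambda v^I=0$ and the factor of $I$ vanishes. Therefore:

(∗∗) If $\widehat H_y(\lambda)\ne0$, then on every set $J\subseteq[K]$ with $|J|>K-h$ some row of $\lambda$ is not constant.

For $x\in\mathbb Z^K$ with coordinate sum zero, define

$$
Q_y(x)=\sum_{\lambda:\ \lambda x=0}|\widehat H_y(\lambda)|^2 .
$$

By Parseval's identity, $0\le Q_y(x)\le\|H_y\|_2^2=O(1)$.

**Lemma 7** *The sets $Z_i$ and the integer $\sigma$ can be chosen so that*

$$
|\mathcal F|\ge\frac{\mu^K}{2Kn}\qquad\text{and}\qquad\frac1{|\mathcal F|^2}\sum_{y\in Y}\sum_{p,q\in\mathcal F}Q_y(q-p)=O(1/n).
$$

Proof. Let the $Z_i$ be independent uniform $\mu$-element subsets of $[n]$, and let $Z=Z_1\times\dots\times Z_K$. Fix $y$ and $\lambda$ with $\widehat H_y(\lambda)\neq0$. We bound the expected number of pairs $p,q\in Z$ that have equal coordinate sums, satisfy $\lambda(q-p)=0$, and differ exactly on a given set $J$.

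A fixed pair in $[n]^K\times[n]^K$ that differs exactly on $J$ lies in $Z\times Z$ with probability at most $(\mu/n)^{K+|J|}$. If the conditions include $j$ linearly independent equations in $(q_i)_{i\in J}$, then at most $n^{K+|J|-j}$ such pairs satisfy them. The expected number is thus at most $\mu^{K+|J|}/n^j$. There are three cases:

1. If $|J|>K-h$, then (∗∗) allows $j=2$, and the bound is at most $\mu^{2K}/n^2$.
2. If $1\le|J|\le K-h$, then $j=1$ gives at most $\mu^{2K-h}/n\le\mu^{2K}/n^2$.
3. If $J=\emptyset$, then the bound is $\mu^K\le\mu^{2K}/n^2$.

Sum over $J$, then over $\lambda$ with weights $|\widehat H_y(\lambda)|^2$, and then over $y$. We can thus fix sets $Z_i$ for which the sum of $\sum_yQ_y(q-p)$, over all pairs $p,q\in Z$ with equal coordinate sums, is $O(\mu^{2K}/n^2)$.

Let $\mathcal F_\sigma$ be the set of points of $Z$ with coordinate sum $\sigma$. Call $\sigma\in[Kn]$ *popular* if $|\mathcal F_\sigma|\ge\mu^K/(2Kn)$. The popular values account for at least half of $Z$, so the sum of their $|\mathcal F_\sigma|^2$ is at least $\mu^{2K}/(4Kn)$. Since $Q_y\ge0$, some popular $\sigma$ satisfies the statement. □

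### D.6 Conclusion of the proof

Fix the instance given by Lemma 7, and a strong model with $\rho$ constraints and $N\le W^\kappa$ variables. We may assume $\rho\le W$, so that $N'=O(n^\kappa)$ in Lemma 3.

*A space of small dimension.* Fix $q^0\in\mathcal F$, and let $(\theta,\alpha)$ be uniform in $\mathbb T^T\times\Phi$. All inner products and norms below are in the real space $L^2(\mathbb T^T\times\Phi)$. For $q\in\mathcal F$, define $\varphi^q\in\Phi$ by

$$
\varphi^q_{ti}=\alpha_{ti}+\theta_t(q_i-q_i^0).
$$

Each $\varphi^q$ is uniform in $\Phi$ and independent of $\theta$, and its column $i$ depends on $q$ only through $q_i$. By Lemmas 3 and 5, for each $(\theta,\alpha)$ there is a non-negative $u(\theta,\alpha)\in\mathcal L$ such that

$$
s(\varphi^q)=\sum_{r=1}^{N'}u_r(\theta,\alpha)\,x_r^q\qquad q\in\mathcal F. \tag{13}
$$

Only finitely many tuples of functions on the sets $Z_i$ arise, and we use one vector $u$ for each. The functions $u_r$ are then measurable and bounded. Since $u$ takes values in $\mathcal L$, they span a space $\mathcal E$ with

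$$
\dim\mathcal E\le\rho+m+2. \tag{14}
$$

Let $S_r=\{q\in\mathcal F:x_r^q>0\}$. For $p\in\mathcal F$ and $y\in Y$, define

$$
G_{y,p}=\sum_{r:\ p\in S_r,\ y(S_r,p)=y}x_r^p\,u_r\ \in\mathcal E,\qquad H_{y,p}=H_y(\varphi^p).
$$

By (13), $\sum_yG_{y,p}=s(\varphi^p)$, and so $0\le G_{y,p}\le K^2+1$.

*The functions $G_{y,p}$ and $H_{y,p}$ are correlated.* Let $\varepsilon_p$ be the probability that $\theta$ is not good for some triple $(S_r,p,y(S_r,p))$ with $p\in S_r$. We have $\mu^{K/h}\ge n^{\kappa+2}$, so Lemmas 6 and 7 give

$$
\frac1{|\mathcal F|}\sum_p\varepsilon_p=O\Big(\frac{N'M}{|\mathcal F|}\Big)=O\Big(\frac{n^{\kappa+1}}{\mu^{K/h}}\Big)=O(1/n). \tag{15}
$$

Suppose that $\theta$ is good for all these triples, and that $\varphi^p\in U+\tau(\delta^{y,X})$ with $|X|$ odd. For each $r$ in the sum defining $G_{y,p}$, take the point $q\in S_r$ given by (11). Since $\varphi^q_{ti}=\varphi^p_{ti}+\theta_t(q_i-p_i)$, every column of $\varphi^q$ matches $(y,X)$. Lemma 5 gives $s(\varphi^q)=0$. As $x_r^q>0$, equation (13) forces $u_r(\theta,\alpha)=0$. Hence $G_{y,p}(\theta,\alpha)=0$.

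Now expand $\sum_y\langle G_{y,p},H_{y,p}\rangle$ according to (12). The terms with $X=\emptyset$ add up to $\varepsilon$, because $s=1$ on $U$. The other terms with $|X|$ even are non-negative. By the previous paragraph, each term with $|X|$ odd is at least $-(K^2+1)\varepsilon_p$. By (15), for large $W$,

$$
\frac1{|\mathcal F|}\sum_{p\in\mathcal F}\sum_{y\in Y}\langle G_{y,p},H_{y,p}\rangle\ge\frac\varepsilon2. \tag{16}
$$

*This correlation requires a large dimension.* Expanding $H_y$ in characters, and integrating first over $\alpha$ and then over $\theta$, gives

$$
\langle H_{y,p},H_{y,q}\rangle=Q_y(q-p).
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and let $(e_j)$ be an orthonormal basis of $\mathcal E$. By the Cauchy–Schwarz inequality,

$$
\frac1{|\mathcal F|}\sum_p\|\Pi H_{y,p}\|_2^2=\Big\langle\sum_je_j\otimes e_j,\ \frac1{|\mathcal F|}\sum_pH_{y,p}\otimes H_{y,p}\Big\rangle\le\sqrt{\dim\mathcal E}\,\Big(\frac1{|\mathcal F|^2}\sum_{p,q}Q_y(q-p)^2\Big)^{1/2}.
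$$

Since $0\le Q_y=O(1)$, Lemma 7 bounds the right-hand side by $O\big((\dim\mathcal E/n)^{1/2}\big)$. Moreover, $G_{y,p}\in\mathcal E$ implies

$$
\langle G_{y,p},H_{y,p}\rangle\le(K^2+1)\,\|\Pi H_{y,p}\|_2 .
$$

The left-hand side of (16) is therefore $O\big((\dim\mathcal E/n)^{1/4}\big)$.

The constant $\varepsilon$ depends only on $\kappa$, so $\dim\mathcal E=\Omega(n)$. Since $m=O(\sqrt n)$, inequality (14) gives $\rho=\Omega(n)=\Omega(W)$. This proves Theorem 2. □
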